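# Smoothness Limits on the Gain from Correlation in Partially Linear Single-Index Models for Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks how much smoothness is needed to exploit within-cluster correlation in a partially linear single-index model (PLSiM). We consider a fixed number of visits, at least two index covariates, Gaussian errors with known covariance, and a known covariate distribution at each visit. The model ranges over slowly shrinking neighborhoods of a known smooth reference model. These are Hölder balls of order $s$ for the link and of order $t$ for the joint covariate density across visits, with $0<s,t\le1$. Root-$n$ estimation is always possible, and we find the exact asymptotic minimax risk of every linear contrast in three regions. If $s+t>1/2$, the semiparametric bound is attained. If $s+t<1/2$ and $t<1/4$, the optimal variance is that of the marginal mean model. This is the working independence variance when the reference visits are independent and identically distributed. If $s+t<1/2$ and $t>1/4$, the index coefficients keep their full efficiency while the linear coefficients can lose it, and the optimal variance is the maximum of two quadratic forms. The boundaries between the regions are not settled.

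KEY WORDS: Local minimax risk, marginal model, ridge function, semiparametric efficiency, smoothness threshold, working independence

Short Title: Smoothness and correlation in PLSiM

## 1 Introduction

The main reason for modeling correlation among repeated measurements is to reduce variance. In semiparametric regression this reduction is not automatic. Lin and Carroll (2001) found that a natural profile kernel method misses it, and efficient procedures for partially linear models were later given by Wang et al. (2005) and Huang et al. (2007). Cheng et al. (2014) treated partially linear additive models. They required smoothness greater than $1/2$ of both the regression components and the least favorable directions, and the latter depend on the joint distribution of the covariates across visits.

For PLSiM, Ma et al. (2014) combined splines with the quadratic inference function (QIF) of Qu et al. (2000); see Chen et al. (2015) for a kernel approach. Ma et al. (2014) assume that the link has at least three derivatives. Their smoothness conditions on the design, (C1) and (C6), concern one visit at a time, as does their mean model. Their gain over working independence, however, comes from multiplying the covariates of one visit by the residual of another. We therefore ask how far the assumption on the link can be relaxed, by any method, while this gain is kept. To isolate the question, we reveal the covariate distribution of each single visit and leave the dependence between visits unknown.

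We answer the question in the local minimax sense, for Gaussian errors with known covariance and a known smooth reference model. Let $s$ and $t$ be the Hölder orders of the link and of the joint covariate density. The semiparametric bound is attainable when $s+t>1/2$. When $s+t<1/2$, fine oscillations of the link and of the density can align, so that the response at one visit appears to depend on the covariates at the others. This imitates the failure of exogeneity discussed by Pepe and Anderson (1994), although every distribution in the model is strictly exogenous. If also $t<1/4$, the minimax risk is exactly that of the marginal model.

A different behavior occurs when $s+t<1/2$ and $t>1/4$. An oscillation of the link that is large enough to cause harm is then large enough to be detected, and its orientation reveals the index faster than root-$n$. The statistician thus faces one of two problems: the strictly exogenous model with an unknown index, or the marginal model with a known index. The minimax variance is the larger of the two bounds, and it need not come from any information matrix.

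Several of our tools have earlier sources. Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds may be unattainable without smoothness. The closest lower bound is that of Robins et al. (2009), from whom we take the idea of perturbing two nuisance functions with common random signs. In their problems with a scalar covariate, the root-$n$ rate itself is lost when the two smoothness orders sum to less than $1/2$. Young and Shah (2024) observed that nuisance functions needed only for efficiency may be impossible to estimate well, and optimized over a restricted class of estimators. Our bias correction is a second-order statistic in the tradition of Bickel and Ritov (1988) and Robins et al. (2008). It uses frequency blocks resembling the ridgelets of Candès (1999) and quadratic tests of the kind studied by Ingster and Suslina (2003). To our knowledge, the exact constants below the threshold and the separation between index and linear coefficients are new.

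Section 2 describes the model and states the lower bounds. Section 3 constructs estimators that match them. Section 4 evaluates the bounds in examples, and Section 5 discusses their scope. Conditions and proofs are collected in the Appendix.

## 2 Models and Lower Bounds

### 2.1 Models

We observe $n$ independent and identically distributed clusters, each with $m\ge2$ visits. The covariates at visit $j$ of cluster $i$ are $W_{ij}=(X_{ij},Z_{ij})\in[0,1]^d\times\mathbb R^{d'}$, where $d\ge2$ and $d'\ge1$. Put $\mathbf W_i=(W_{i1},\ldots,W_{im})$. The responses satisfy

$$Y_{ij}=g(\beta^TX_{ij})+\alpha^TZ_{ij}+e_{ij},\qquad \mathbf e_i=(e_{i1},\ldots,e_{im})^T\sim N(0,\Sigma),\tag{2.1}$$

where $\mathbf e_i$ is independent of $\mathbf W_i$ and $\Sigma$ is known and positive definite. We drop $i$ for a generic cluster. The unit vector $\beta$ has a positive first coordinate, $\beta^{(1)}$ denotes its other coordinates, and $\theta=(\beta^{(1)T},\alpha^T)^T$. The law $P$ of $\mathbf W$ has density $p$ with respect to $\mu^{\otimes m}$, where $\mu$ is the product of Lebesgue measure on $[0,1]^d$ and a probability measure $\nu$.

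Fix a reference model $(\theta_0,g_0,P_0)$ satisfying Conditions (C1)–(C3) of Appendix A.1. Fix also $\rho_n\to0$ such that $n^\eta\rho_n\to\infty$ for every $\eta>0$; an example is $\rho_n=1/\log n$. For $0<t\le1$, let

$$\|u\|_{(t)}=\sup|u|+\sup_{x\ne x',\,z}\frac{|u(x,z)-u(x',z)|}{|x-x'|^t},$$

where $x$ collects all the $X$-arguments of $u$. For a function on $\mathbb R$ there is no $z$. For $0<s,t\le1$, the class $\mathcal P_n(s,t)$ consists of the triples $(\theta,g,P)$ such that

$$|\theta-\theta_0|\le\rho_n,\qquad\|g-g_0\|_{(s)}\le\rho_n,\qquad\|p-p_0\|_{(t)}\le\rho_n,\tag{2.2}$$

and each $W_j$ has the same law under $P$ as under $P_0$.

Let $\ell$ be a bounded, Lipschitz, even loss function that is nondecreasing on $[0,\infty)$. Write $\bar\ell(V)$ for its expectation under $N(0,V)$. For a contrast $c=(c_1^T,c_2^T)^T\ne0$, partitioned like $\theta$, define

$$R_n(T)=\sup_{\mathcal P_n(s,t)}E\,\ell\{\sqrt n(T-c^T\theta)\},\qquad R_n^*=\inf_TR_n(T).$$

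The infimum is over all estimators. They may depend on the reference model and on $\Sigma,s,t,\rho_n$.

### 2.2 Two information matrices

Let $\mathcal H=L^2(P_0;\mathbb R^m)$, with inner product $E_0(a^Tb)$, and put $U_j=\beta_0^TX_j$. Two closed subspaces of $\mathcal H$ are

$$\mathcal T=\{(h(U_1),\ldots,h(U_m))^T\in\mathcal H\},\qquad\mathcal M=\{a\in\mathcal H:a_j\text{ depends only on }W_j\text{ for each }j\}.$$

We have $\mathcal T\subset\mathcal M$ and $\mathcal M^\perp=\{b:E_0(b_j\mid W_j)=0\text{ for all }j\}$. Adding an element of $\mathcal M^\perp$ to the mean of $\mathbf Y$ leaves every $E(Y_j\mid W_j)$ unchanged.

Let $J=\partial\beta/\partial\beta^{(1)}$ at $\beta_0$, and let $D$ be the matrix with rows $D_j^T=(g_0'(U_j)X_j^TJ,\ Z_j^T)$. Given a closed subspace $\mathcal L$, project the columns of $D$ on $\mathcal L$ in the inner product $E_0(a^T\Sigma^{-1}b)$. Call the residual $D^*$ and put $I=E_0(D^{*T}\Sigma^{-1}D^*)$. Then

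$$v^TIv=\inf_{b\in\mathcal L}E_0\{(Dv+b)^T\Sigma^{-1}(Dv+b)\}.\tag{2.3}$$

When $I$ is invertible, the instrument $a=\Sigma^{-1}D^*I^{-1}c$ satisfies

$$a\perp\mathcal L,\qquad E_0(D^Ta)=c,\qquad E_0(a^T\Sigma a)=c^TI^{-1}c.\tag{2.4}$$

The choice $\mathcal L=\mathcal T$ gives the usual semiparametric information $I_S$. The choice $\mathcal L=\mathcal T\oplus\mathcal M^\perp$ gives the information $I_M\le I_S$ of the marginal model. The columns of $D$ lie in $\mathcal M$, so both matrices are positive definite by (C3). Define

$$V_S=c^TI_S^{-1}c,\qquad V_M=c^TI_M^{-1}c,\qquad V_\circ=c_2^T(I_{M,22})^{-1}c_2,$$

where $I_{M,22}$ is the block of $I_M$ belonging to $\alpha$. Thus $V_\circ$ is the marginal model bound when $\beta$ is known.

### 2.3 Lower bounds

**Theorem 1.** *Under Conditions (C1)–(C3), the following hold.*

*(i) For all $s,t\in(0,1]$, $\liminf_nR_n^*\ge\bar\ell(V_S)$.*

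*(ii) If $s+t<1/2$, then $\liminf_nR_n^*\ge\bar\ell(V_\circ)$.*

*(iii) If $s+t<1/2$ and $t<1/4$, then $\liminf_nR_n^*\ge\bar\ell(V_M)$.*

**Remark 1.** Part (i) is the classical bound. All three parts extend to larger models, such as those with fixed radii, unknown $\Sigma$, or unknown one-visit distributions. The links used in the proof differ from $g_0$ by infinitely differentiable functions. Assuming that derivatives exist, without bounding them, therefore does not remove the obstruction.

## 3 Estimation Algorithm

Let $f_j$ be the density of $X_j$. Call a function *regular* if its norm $\|\cdot\|_{(1)}$ is finite. For $a\in\mathcal H$, put

$$\phi_a(x)=\sum_{j=1}^mf_j(x)E_0(a_j\mid X_j=x).$$

An instrument $a$ is *admissible* if it has three properties:

- each $a_j$ is regular and vanishes when $x_j$ is outside a compact subset of $(0,1)^d$;
- $\phi_a$ is infinitely differentiable;
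- $a\perp\mathcal T$.

Fix a tolerance $\tau>0$. Let $c^\circ$ have components $c_1^\circ=I_{M,12}(I_{M,22})^{-1}c_2$ and $c_2$, so that $c^{\circ T}I_M^{-1}c^\circ=V_\circ$. By (2.4) and Lemma A.3, there are admissible instruments with the following properties.

| Instrument | Belongs to | $E_0(D^Ta)$ | Upper bound on $E_0(a^T\Sigma a)$ |
|---|---|---|---|
| $a_S$ | $\mathcal H$ | $c$ | $V_S+\tau$ |
| $a_M$ | $\mathcal M$ | $c$ | $V_M+\tau$ |
| $a_\circ$ | $\mathcal M$ | $c^\circ$ | $V_\circ+\tau$ |

There are also admissible $a_{(l)}\in\mathcal M$ for which $E_0(D^Ta_{(l)})$ is the $l$-th coordinate vector.

To move an instrument to a unit vector $\gamma$ near $\beta_0$, choose rotations $O_\gamma$, smooth in $\gamma$, with $O_\gamma\gamma=\beta_0$ and $O_{\beta_0}$ equal to the identity. Obtain $a^\gamma$ by adding $\{\phi_a(O_\gamma X_1)-\phi_a(X_1)\}/f_1(X_1)$ to the first component of $a$. For every bounded $r$, a change of variables gives

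$$E_0\sum_ja_j^\gamma\, r(\gamma^TX_j)=\int\phi_a(x)r(\beta_0^Tx)\,dx=0.\tag{3.1}$$

Split the clusters into four subsamples. The first three have size $N=\lfloor n\rho_n\rfloor$, and the fourth contains the rest. Let $\mathbb E_1,\ldots,\mathbb E_4$ denote the four empirical averages.

**Step 1 (one-step estimators).** Put $e_j(\theta')=Y_j-g_0(\beta'^TX_j)-\alpha'^TZ_j$. Let $M(\theta')$ be the vector with entries $\mathbb E_1\{(a_{(l)}^{\beta'})^T\mathbf e(\theta')\}$, and let $\tilde\theta$ minimize $|M(\theta')|$ over $|\theta'-\theta_0|\le\rho_n$. With $\tilde{\mathbf e}=\mathbf e(\tilde\theta)$, define

$$T(a)=\{E_0(D^Ta)\}^T\tilde\theta+\mathbb E_4\{(a^{\tilde\beta})^T\tilde{\mathbf e}\}.$$

**Step 2 (frequency blocks).** For a constant $0<\kappa<1/4$, set

$$\eta=\frac{\kappa}{d+1},\qquad\iota=\frac{\eta\min(s,t)}4,\qquad K_0=n^{1-\kappa},\qquad K_1=n^{2-\kappa}.$$

Let $G_0=\{k\in\mathbb Z^d:|k|<n^\eta\}$. For each $K=2^ln^\eta$, $l\ge0$, take a maximal $(n^\eta/K)$-separated set of unit vectors. Assign each $k\in\mathbb Z^d$ with $K\le|k|<2K$ to a member of this set nearest to $k/|k|$. The resulting nonempty sets $G$ are called *blocks*; $G_0$ is not counted as a block. Each block has a radius $K_G=K$ and an axis $\gamma_G$, the unit vector to which it was assigned.

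Write $\varphi_k(x)=\exp(-2\pi\sqrt{-1}\,k^Tx)$ and $F_k=\int F\varphi_k$. Put $\langle F,F'\rangle_G=\operatorname{Re}\sum_{k\in G}F_k\overline{F'_k}$, with associated norm $\|F\|_G$.

**Step 3 (bias correction).** Choose $\chi\in C_c^\infty((0,1)^d)$ such that $\chi(x_j)=1$ whenever $a_{S,j}\ne0$, for every $j$. For $l=2,3$, compute

$$\hat F^{[l]}_{j,k}=\mathbb E_l\left\{\frac{\chi(X_j)\tilde e_j}{f_j(X_j)}\varphi_k(X_j)\right\},\qquad\hat\Psi_{j,k}=\mathbb E_3\big[\{a_{S,j}-E_0(a_{S,j}\mid X_j)\}\varphi_k(X_j)\big].$$

With $\hat B_{j,G}=\langle\hat F_j^{[2]},\hat\Psi_j\rangle_G$, put

$$\hat B=\sum_{j=1}^m\Big[\hat B_{j,G_0}+\sum_{G:K_G\le K_0}\hat B_{j,G}\,1\{|\hat B_{j,G}|>n^{-1/2-2\iota}\}\Big].$$

**Step 4 (detection of a rough link).** Flag a block with $K_0<K_G\le K_1$ if

$$\langle\hat F_1^{[2]},\hat F_1^{[3]}\rangle_G>n^{3\iota-1}|G|^{1/2}.$$

If any block is flagged, let $\check\beta$ be the axis of the first one in a fixed ordering, with its sign chosen so that $\check\beta^T\beta_0\ge0$.

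The three estimators are $\hat T_{\rm I}=T(a_S)-\hat B$, $\hat T_{\rm III}=T(a_M)$, and

$$\hat T_{\rm II}=\begin{cases}T(a_S)-\hat B,&\text{if no block is flagged},\\ T(a_\circ)+(c_1-c_1^\circ)^T\check\beta^{(1)},&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Under Conditions (C1)–(C3), the following hold.*

*(i) If $(1-\kappa)(s+t)>1/2$, then $\limsup_nR_n(\hat T_{\rm I})\le\bar\ell(V_S+\tau)$.*

*(ii) If $(1-\kappa)(t-1/4)>\kappa$, then $\limsup_nR_n(\hat T_{\rm II})\le\bar\ell\{\max(V_S,V_\circ)+\tau\}$.*

*(iii) For all $s,t\in(0,1]$, $\limsup_nR_n(\hat T_{\rm III})\le\bar\ell(V_M+\tau)$.*

The constants $\kappa$ and $\tau$ may be taken arbitrarily small, and $\bar\ell$ is continuous and nondecreasing. Theorems 1 and 2 therefore give the main result.

**Theorem 3.** *Assume Conditions (C1)–(C3), and let $(s,t)\in(0,1]^2$ lie in one of the regions below. Then $R_n^*\to\bar\ell(V)$, where*

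$$V=\begin{cases}c^TI_S^{-1}c,&s+t>1/2&\text{(Region I)},\\ \max\{c^TI_S^{-1}c,\ c_2^T(I_{M,22})^{-1}c_2\},&s+t<1/2,\ t>1/4&\text{(Region II)},\\ c^TI_M^{-1}c,&s+t<1/2,\ t<1/4&\text{(Region III)}.\end{cases}$$

**Remark 2.** For an index contrast, $c_2=0$. The semiparametric bound is then attained whenever $t>1/4$, however small $s>0$ is.

## 4 Examples

### 4.1 Independent reference visits

Suppose that $W_1,\ldots,W_m$ are independent and identically distributed under $P_0$. Let $\tilde D$ have rows $\tilde D_j^T$, where $\tilde D_j=D_j-E_0(D_j\mid U_j)$. Put $H=E_0(\tilde D_1\tilde D_1^T)$, and let $\Sigma_{\rm d}$ be the diagonal part of $\Sigma$.

The columns of $D-\tilde D$ lie in $\mathcal T$, and those of $\Sigma^{-1}\tilde D$ are orthogonal to $\mathcal T$. Hence $D^*=\tilde D$ for $I_S$. The columns of $\Sigma\Sigma_{\rm d}^{-1}\tilde D-\tilde D$ lie in $\mathcal M^\perp$, and those of $\Sigma_{\rm d}^{-1}\tilde D$ lie in $\mathcal M\cap\mathcal T^\perp$. Hence $D^*=\Sigma\Sigma_{\rm d}^{-1}\tilde D$ for $I_M$. It follows that

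$$I_S=\operatorname{tr}(\Sigma^{-1})H,\qquad I_M=\operatorname{tr}(\Sigma_{\rm d}^{-1})H.$$

Here $I_M^{-1}$ is the sandwich covariance of the working independence score $\tilde D^T\Sigma_{\rm d}^{-1}\mathbf e$. In Region III, no estimator has a smaller limiting maximum risk, even though $\Sigma$ is known.

### 4.2 The sine-bump design

The simulation of Ma et al. (2014) has five visits, exchangeable correlation $0.6$, uniform index covariates, and Bernoulli and normal linear covariates. Taking $X$ and $Z$ independent of each other and across visits gives a reference model satisfying (C1)–(C3), with $p_0=1$. The matrix $H$ is block diagonal, and

$$\frac{\operatorname{tr}(\Sigma^{-1})}{\operatorname{tr}(\Sigma_{\rm d}^{-1})}=\frac15\left(\frac1{3.4}+\frac4{0.4}\right)=\frac{35}{17}.$$

Theorem 3 yields the following exact values of $V/V_S$.

| Contrast | Region I | Region II | Region III |
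|---|---|---|---|
| Index coefficients | $1$ | $1$ | $35/17$ |
| Linear coefficients | $1$ | $35/17$ | $35/17$ |

The factor $35/17$ is replaced by an arbitrarily large one as the correlation approaches one. For a mixed contrast, let $v_1$ and $v_2$ be the classical bounds for its index and linear parts. In Region II, $V=\max(v_1+v_2,\ 35v_2/17)$, which is not a quadratic form in $c$.

### 4.3 Dependent reference visits

When the QIF basis matrices span the true inverse correlation, the information matrix in Theorem 1 of Ma et al. (2014) reduces to $E_0(\tilde D^T\Sigma^{-1}\tilde D)$. This equals $I_S$ in Section 4.1, but it can exceed $I_S$ when visits are dependent.

For example, take $m=2$, let $\nu$ be uniform on $\{-1,1\}$, and set $p_0=1+\{z_1h(U_2)+z_2h(U_1)\}/4$. Here $h$ is Lipschitz, $|h|\le1$, and $h(U_1)$ has mean zero and positive variance under $\mu$. Then $E_0(Z_j\mid U_j)=0$, while

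$$E_0\{(h(U_1),h(U_2))\,\Sigma^{-1}(Z_1,Z_2)^T\}=\tfrac12(\Sigma^{-1})_{12}E_0h^2(U_1).$$

If the errors are correlated, (2.3) shows that the $\alpha$-entry of $I_S$ is strictly smaller than that of $E_0(\tilde D^T\Sigma^{-1}\tilde D)$. This is why we use the weighted projection, as Cheng et al. (2014) do, as the benchmark.

## 5 Discussion

In the local model (2.2), three derivatives of the link are much more than efficiency requires. The condition $s+t>1/2$ suffices, and Regions II and III give the exact cost of going below it.

The lower bounds apply to every estimator. The upper bounds serve to show that they are sharp: the estimators use the reference model, the one-visit distributions and the smoothness orders, and they are not designed for routine computation. We do not claim that the profile QIF estimator attains these bounds. On the line $s+t=1/2$ and on the segment $t=1/4$, $s<1/4$, our upper and lower bounds need not agree. These boundaries, and matching upper bounds with unknown one-visit distributions, remain open.

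## Appendix

The letter $C$ denotes constants that do not depend on $n$ or on the member of $\mathcal P_n(s,t)$. All stochastic orders are uniform over that class. We write $\|A\|_q=(E|A|^q)^{1/q}$ for random variables and $\|u\|_{L^q}$ for Lebesgue norms on the cube. The squared Hellinger distance is denoted by $\mathsf H^2$. It is subadditive over product measures and is bounded by the chi-squared divergence.

### A.1 Three Conditions

**(C1)** $|\beta_0^{(1)}|<1$, and $g_0$ is twice continuously differentiable on $\mathbb R$.

**(C2)** The density $p_0$ is regular and bounded away from zero, and $\nu$ has finite moments of all orders.

**(C3)** $Dv\notin\mathcal T$ for every $v\ne0$.

Condition (C3) says that the usual information matrix is nonsingular. By (C2), each $f_j$ is Lipschitz and bounded away from zero and infinity, and all conditional moments of $Z_j$ given $X_j$ are bounded.

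### A.2 Six Lemmas

The first lemma is a smooth version of the theorem of Hobby and Rice (1965).

**Lemma A.1.** *For each integer $L\ge1$ and each $\varsigma\in(0,1)$ there is a constant $C(L,\varsigma)$ with the following property. Given $L$ finite signed measures on $[0,1]$, some $\zeta\in C_c^\infty(0,1)$ integrates to zero against all of them and satisfies*

$$|\zeta|\le1,\qquad|\zeta'|\le C(L,\varsigma),\qquad\operatorname{Leb}\{y\in[0,1]:\zeta^2(y)\ne1\}\le\varsigma.$$

*Proof.* For $o$ in the unit sphere $S^L\subset\mathbb R^{L+1}$, let $\pi_o(y)=\sum_{l=0}^Lo_ly^l$. There is an $A$ such that $\operatorname{Leb}\{y\in[0,1]:|\pi_o(y)|<1/A\}\le\varsigma/2$ for all $o$. Otherwise, compactness would give a nonzero polynomial vanishing on a set of positive measure.

Take a smooth odd $\psi$ with $|\psi|\le1$ and $\psi=1$ on $[1,\infty)$. Take $\chi_0\in C_c^\infty(0,1)$ with values in $[0,1]$ and equal to one on $[\varsigma/4,1-\varsigma/4]$. Every $\zeta_o=\chi_0\,\psi(A\pi_o)$ satisfies the three bounds. Its $L$ integrals define a continuous odd map from $S^L$ to $\mathbb R^L$, and such a map has a zero by the Borsuk–Ulam theorem. □

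**Lemma A.2.** *Let $\Xi$ be a random vector with $|\Xi|\le C_0$ and mean zero under a law $\pi_0$. Let $\pi=(1+\varpi)\pi_0$ be another law, with $|\varpi|\le C_0\epsilon$, and put $\bar\Xi=E_\pi\Xi$. Let $\mathbf e$ be an independent, centered, nondegenerate normal vector. For $0\le\delta,\epsilon\le1$,*

$$\mathsf H^2\{\operatorname{law}_\pi(\delta\Xi+\mathbf e),\ \operatorname{law}_{\pi_0}(\delta\bar\Xi+\delta\Xi+\mathbf e)\}\le C\epsilon^2\delta^4,\tag{A.1}$$

$$\mathsf H^2\{\operatorname{law}_{\pi_0}(\delta\Xi+\mathbf e),\ \operatorname{law}(\mathbf e)\}\le C\delta^4,\tag{A.2}$$

*where $C$ depends only on $C_0$ and the law of $\mathbf e$.*

*Proof.* After a linear transformation, $\mathbf e$ is standard normal. Put $\Lambda(u)=\exp(u^Ty-|u|^2/2)$. For bounded $u$, the quantities $\Lambda$, $1/\Lambda$ and the first two derivatives of $\Lambda$ are at most $Ce^{C|y|}$. Also $\nabla\Lambda(0)=y$.

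Since $E_{\pi_0}\varpi=0$ and $\bar\Xi=E_{\pi_0}(\varpi\Xi)=O(\epsilon)$, Taylor's formula shows that both

$$E_\pi\Lambda(\delta\Xi)-E_{\pi_0}\Lambda(\delta\Xi)\qquad\text{and}\qquad E_{\pi_0}\Lambda(\delta\bar\Xi+\delta\Xi)-E_{\pi_0}\Lambda(\delta\Xi)$$

equal $\delta\bar\Xi^Ty+O(\epsilon\delta^2e^{C|y|})$. Relative to the standard normal law, the two densities in (A.1) therefore differ by $O(\epsilon\delta^2e^{C|y|})$. Both are at least $C^{-1}e^{-C|y|}$, so their chi-squared divergence is at most $C\epsilon^2\delta^4$. The expansion $E_{\pi_0}\Lambda(\delta\Xi)=1+O(\delta^2e^{C|y|})$ gives (A.2) in the same way. □

**Lemma A.3.** *Every $a\in\mathcal T^\perp$ is a limit in $\mathcal H$ of admissible instruments with the same value of $E_0(D^Ta)$. If $a\in\mathcal M$, they can be chosen in $\mathcal M$.*

*Proof.* The map $a\mapsto\phi_a$ is bounded from $\mathcal H$ to $L^2([0,1]^d)$. Moreover, $a\perp\mathcal T$ exactly when $\phi_a$ is orthogonal to all square integrable functions of $\beta_0^Tx$.

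Let $\mathcal S$ be the span of the derivatives $\partial_v\zeta$ with $v\perp\beta_0$ and $\zeta\in C_c^\infty((0,1)^d)$. A function is orthogonal to $\mathcal S$ exactly when its weak derivatives in all directions $v\perp\beta_0$ vanish. On a convex domain this means that it is a function of $\beta_0^Tx$. Hence $a\perp\mathcal T$ if and only if $\phi_a$ lies in the closure of $\mathcal S$.

Approximate $a$ by an $a'$ with the first property of admissibility, taking $a'\in\mathcal M$ if $a\in\mathcal M$. Approximate $\phi_a$ by $\phi\in\mathcal S$. By (C2), $\phi_{a'}$ is Lipschitz and compactly supported. Adding $(\phi-\phi_{a'})(X_1)/f_1(X_1)$ to $a'_1$ gives an admissible instrument close to $a$. This proves density.

By (2.4), the map $a\mapsto E_0(D^Ta)$ sends $\mathcal M\cap\mathcal T^\perp$ onto $\mathbb R^{d-1+d'}$. It is therefore still onto when restricted to the dense subspace of admissible instruments, which provides the $a_{(l)}$. Adding a small linear combination of these restores the value of $E_0(D^Ta)$. □

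From now on, put $r=g-g_0$ and

$$B(a)=(E_P-E_0)\sum_ja_j(\mathbf W)\,r(\beta^TX_j).$$

The one-visit laws are fixed, so $B(a)=0$ for $a\in\mathcal M$.

**Lemma A.4.** *We have $\tilde\theta-\theta=O_p(N^{-1/2})$. For each admissible $a$,*

$$T(a)=\{E_0(D^Ta)\}^T\theta+B(a)+\mathbb E_4(a^T\mathbf e)+o_p(n^{-1/2}).$$

*Proof.* We have $e_j(\theta)=e_j+r(\beta^TX_j)$ and $a_{(l)}^\beta\in\mathcal M$. By (3.1), $M(\theta)$ has mean zero, so it is $O_p(N^{-1/2})$. Uniformly on the ball $|\theta'-\theta_0|\le\rho_n$, the $l$-th row of the Jacobian of $M$ is

$$-\mathbb E_1(a_{(l)}^TD)+\mathbb E_1\big\{\mathbf e^T\partial_{\theta'}a_{(l)}^{\beta'}\big|_{\theta_0}\big\}+O(\rho_n)\,\mathbb E_1\Big(1+|\mathbf e|+\sum_j|Z_j|\Big).$$

The Jacobian thus converges uniformly in probability to minus the identity. With probability tending to one,

$$|\tilde\theta-\theta|\le2|M(\tilde\theta)-M(\theta)|\le4|M(\theta)|.$$

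For the second assertion, condition on $\tilde\theta$. By (C1),

$$\tilde e_j=e_j+r(\beta^TX_j)+D_j^T(\theta-\tilde\theta)+O(\rho_n|\tilde\theta-\theta|).$$

The variable $A=(a^{\tilde\beta})^T\tilde{\mathbf e}-a^T\mathbf e$ has second moment $O(\rho_n^2)$, so $\mathbb E_4A=E_PA+o_p(n^{-1/2})$.

By (3.1) and the fact that $a^\beta-a\in\mathcal M$, we have $E_P\sum_ja_j^\beta r(\beta^TX_j)=B(a)$. Also $\sup|a^{\tilde\beta}-a^\beta|\le C|\tilde\theta-\theta|$ and $E_P(D^Ta^{\tilde\beta})=E_0(D^Ta)+O(\rho_n)$. Therefore

$$E_PA=B(a)+\{E_0(D^Ta)\}^T(\theta-\tilde\theta)+O(\rho_n|\tilde\theta-\theta|).$$

The result follows because $\rho_nN^{-1/2}=o(n^{-1/2})$. □

Define $R(x)=\chi(x)r(\beta^Tx)$. Let $\Psi_j(x)$ be the integral of $a_{S,j}(p-p_0)$ over all variables other than $x_j$, evaluated at $x_j=x$. Then

$$B(a_S)=\sum_j\int R\,\Psi_j.\tag{A.3}$$

Call a block *active* if it contains a point within distance $n^\eta$ of the line $\mathbb R\beta$.

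**Lemma A.5.** *(i) Every block satisfies $|G|\le CK_Gn^{(d-1)\eta}$.*

*(ii) An active block satisfies $\min_\pm|\gamma_G\pm\beta|\le3n^\eta/K_G$. There are at most $C\log n$ active blocks with $K_G\le K_1$.*

*(iii) The sum of $\|R\|_G$ over the inactive blocks with $K_G\le K_1$ is $O(n^{-2})$.*

*(iv) For $K\ge1$, $\sum_{|k|\ge K}|R_k|^2\le CK^{-2s}$ and $\sum_{|k|\ge K}|\Psi_{j,k}|^2\le CK^{-2t}$.*

*Proof.* A block lies in a cylinder of length $4K_G$ and radius $2n^\eta$, which gives (i).

If $k\in G$ is within $n^\eta$ of $\mathbb R\beta$, then $k/|k|$ is within $2n^\eta/K_G$ of $\beta$ or $-\beta$, and within $n^\eta/K_G$ of $\gamma_G$. The axes at each radius are separated, so each radius has a bounded number of active blocks. This proves (ii).

Let $k_\perp$ be the component of $k$ orthogonal to $\beta$. The function $r(\beta^Tx)$ is constant in the direction $k_\perp$. Integrating by parts $q$ times in that direction gives $|R_k|\le C_q|k_\perp|^{-q}$. There are $O(n^{2d})$ frequencies in (iii), each with $|k_\perp|>n^\eta$, so a large $q$ proves (iii).

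Finally, $R$ and $\Psi_j$ vanish near the boundary of the cube, and $\|R\|_{(s)}+\|\Psi_j\|_{(t)}\le C\rho_n$. By Jackson's inequality, their periodic extensions are uniformly within $CK^{-s}$ and $CK^{-t}$, respectively, of trigonometric polynomials with frequencies $|k|<K$. Parseval's identity gives (iv). □

**Lemma A.6.** *Let $X$ have a bounded density $f$ on the cube, and suppose that $E(|A|^q+|A'|^q\mid X)\le C_q$ for all $q$. Put $F=fE(A\mid X=\cdot)$ and $F'=fE(A'\mid X=\cdot)$. Let $\hat F_k$ and $\hat F'_k$ be the averages of $A\varphi_k(X)$ and $A'\varphi_k(X)$ over two independent samples of size $N$. For $G\subset\mathbb Z^d$ with $|G|\le N^2$ and for $q\ge2$,*

$$\big\|\langle\hat F,\hat F'\rangle_G-\langle F,F'\rangle_G\big\|_q\le C'_q\big\{N^{-1/2}(\|F\|_G+\|F'\|_G)+N^{2/q-1}|G|^{1/2}\big\}.$$

*Proof.* For the average $\bar\xi$ of $N$ independent copies of $\xi$, the inequality of Rosenthal (1970) gives

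$$\|\bar\xi-E\xi\|_q\le C(N^{-1/2}\|\xi\|_2+N^{1/q-1}\|\xi\|_q).$$

Hence, for a fixed trigonometric polynomial $u$ with frequencies in $G$,

$$\|\langle\hat F-F,u\rangle_G\|_q\le C(N^{-1/2}\|u\|_{L^2}+N^{1/q-1}\|u\|_{L^q}),\tag{A.4}$$

and likewise for $F'$. Let $\Pi$ be the Fourier projection on $G$, and write the error as

$$\langle F,\hat F'-F'\rangle_G+\langle\hat F-F,\hat F'\rangle_G.$$

Both $\Pi F$ and $\Pi F'$ are uniformly bounded by $C|G|^{1/2}$. Thus (A.4) with $u=\Pi F$ bounds the first term.

For the second term, condition on the second sample and use $u=\Pi\hat F'$. Each coefficient of $\hat F'-F'$ has $q$-norm at most $CN^{-1/2}$. Minkowski's inequality then gives

$$\big\|\,\|u\|_{L^2}\big\|_q\le\|F'\|_G+C(|G|/N)^{1/2}.$$

The kernel of $\Pi$ has $L^2$ norm $|G|^{1/2}$ and supremum $|G|$. At each $x$, Rosenthal's inequality gives

$$\|u(x)-\Pi F'(x)\|_q\le C\{(|G|/N)^{1/2}+N^{1/q-1}|G|\}\le CN^{1/q}|G|^{1/2}.$$

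By Fubini's theorem, $\big\|\,\|u\|_{L^q}\big\|_q\le CN^{1/q}|G|^{1/2}$. Substituting both bounds in (A.4) completes the proof. □

### A.3 Proof of Theorem 1

Fix $v$ with $c^Tv=1$. In part (ii), take the index component of $v$ to be zero; we may assume $c_2\ne0$, since that part is otherwise trivial. Fix $h\in C_c^\infty(\mathbb R)$. Fix also $b\in\mathcal M^\perp$ of the form

$$p_0(\mathbf w)b_j(\mathbf w)=\sum_{l=1}^{L_0}u_{jl}(w_j)\,u^*_{jl}(w_{-j}),\qquad\int u^*_{jl}\,d\mu^{\otimes(m-1)}=0,\tag{A.5}$$

with regular factors, where $w_{-j}$ omits visit $j$. Such $b$ are dense in $\mathcal M^\perp$. Indeed, $b\in\mathcal M^\perp$ means that each $p_0b_j$ lies in the Hilbert tensor product of $L^2(\mu)$ with the mean-zero subspace of $L^2(\mu^{\otimes(m-1)})$. In part (i), take $b=0$.

Put

$$\Gamma=Dv+(h(U_j))_{j\le m}+b,\qquad I_*=E_0(\Gamma^T\Sigma^{-1}\Gamma).$$

By (2.3), the supremum of $1/I_*$ over these choices is $V_S$, $V_\circ$ and $V_M$ in parts (i), (ii) and (iii), respectively. It suffices to prove that $\liminf R_n^*\ge\bar\ell(1/I_*)$. We construct a mixture in Step I, study its posterior in Step II, reduce it to a linear regression in Step III, and bound the risk in Step IV.

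**Step I.** Fix a finite set $\Theta\subset\mathbb R$. For $\vartheta\in\Theta$, let $\theta_\vartheta=\theta_0+\vartheta v/\sqrt n$, with index $\beta_\vartheta$.

In parts (ii) and (iii), choose $s'>s$ and $t'>t$ with $s'+t'=1/2$. In part (iii), require also $t'<1/4$. Choose $\kappa'>0$ with $(1+\kappa')s<s'$ and $(1+\kappa')t<t'$, and set

$$\delta=n^{-s'},\qquad\epsilon=n^{-t'},\qquad\omega=n^{-1-\kappa'}.$$

Thus $\delta\epsilon=n^{-1/2}$. In part (i), take $\delta=\epsilon=0$ and omit all references to random signs.

Cover $[-\sqrt d,\sqrt d]$ by disjoint cells of length $\omega$. Let $\varsigma_n\to0$ so slowly that $C(mL_0,\varsigma_n)\le\log n$ for large $n$. For each $\vartheta$ and each cell $k$, Lemma A.1 gives a rescaled bump $\zeta_{\vartheta k}$, supported in that cell, such that

$$\int\zeta_{\vartheta k}(\beta_\vartheta^Tx)\,u_{jl}(w)\,\mu(dw)=0\quad\text{for all }j,l.\tag{A.6}$$

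In part (ii), $\beta_\vartheta=\beta_0$, and we use the same bumps for every $\vartheta$.

For an array of signs $\lambda=(\lambda_{\vartheta k})$, put $\xi_\vartheta=\sum_k\lambda_{\vartheta k}\zeta_{\vartheta k}$ and define

$$g_{\vartheta,\lambda}=g_0+\vartheta n^{-1/2}h+\delta\xi_\vartheta,\qquad p_\lambda=p_0\Big\{1+\epsilon\sum_{\vartheta'\in\Theta}\vartheta'\sum_{j=1}^m\xi_{\vartheta'}(\beta_{\vartheta'}^Tx_j)\,b_j\Big\}.$$

The density $p_\lambda$ oscillates in every candidate direction and does not depend on $\vartheta$. The design therefore cannot reveal which direction is correct.

By (A.5) and (A.6), the $j$-th term of $p_\lambda-p_0$ integrates to zero over $w_j$, and also over $w_{-j}$. Hence, for large $n$, $p_\lambda$ is a density with the required one-visit laws. Moreover,

$$\|g_{\vartheta,\lambda}-g_0\|_{(s)}\le C(n^{-1/2}+\delta\omega^{-s}\log n),\qquad\|p_\lambda-p_0\|_{(t)}\le C\epsilon\omega^{-t}\log n.$$

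Both bounds decay polynomially, so all these models belong to $\mathcal P_n(s,t)$ for large $n$.

Let $Q_\vartheta$ be the law of the sample when the signs are independent and uniform. The law of $\mathbb W=(\mathbf W_1,\ldots,\mathbf W_n)$ is the same under every $Q_\vartheta$. For any estimator $T$,

$$R_n(T)\ge\max_{\vartheta\in\Theta}E_{Q_\vartheta}\,\ell\{\sqrt n(T-c^T\theta_0)-\vartheta\}.\tag{A.7}$$

**Step II.** Say that visit $(i,j)$ *uses* the sign $\lambda_{\vartheta k}$ if $\beta_\vartheta^TX_{ij}$ lies in cell $k$. Form a graph on the clusters by joining two of them when they use a common sign. Call a cluster *isolated* if it has no neighbor and no two of its visits use a common sign.

Given $\lambda$, the clusters are independent. Each $\beta_\vartheta^TX_{ij}$ has a bounded density, even conditionally on the other visits. A given cluster therefore fails to be isolated with probability at most $Cn\omega=Cn^{-\kappa'}$.

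A specified tree on $L+1$ clusters is present with probability at most $(C\omega)^L$, as one sees by integrating out its leaves in turn. The probability that some component has more than $L$ clusters is thus $O(n^{L+1}\omega^L)=O(n^{1-\kappa'L})$. Fix $L>1/\kappa'$. We work on the event that all components have at most $L$ clusters, whose probability tends to one.

The posterior of $\lambda$ given $\mathbb W$ is proportional to $\prod_i(p_\lambda/p_0)(\mathbf W_i)$. It factorizes over components. On each component its density relative to uniform signs is $1+O(\epsilon)$.

Fix $\vartheta$, and put $\Xi_{ij}=\xi_\vartheta(\beta_\vartheta^TX_{ij})$ and $\bar\Xi_{ij}=E(\Xi_{ij}\mid\mathbb W)$. Then $|\bar\Xi_{ij}|\le C\epsilon$. For an isolated cluster the posterior density is exactly $(p_\lambda/p_0)(\mathbf W_i)$, which is affine in distinct signs. Hence

$$\bar\Xi_{ij}=\epsilon\,\vartheta\,\Xi_{ij}^2\,b_j(\mathbf W_i).$$

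Here $\Xi_{ij}^2$ does not depend on the signs, and it differs from one with probability $O(\varsigma_n)$. Since $b$ is bounded and $\delta\epsilon=n^{-1/2}$, it follows that

$$\sum_{i,j}\{\delta\bar\Xi_{ij}-\vartheta n^{-1/2}b_j(\mathbf W_i)\}^2=O_p(n^{-\kappa'}+\varsigma_n)=o_p(1).\tag{A.8}$$

**Step III.** Subtract the known reference mean from the responses, writing $Y^0_{ij}=Y_{ij}-g_0(U_{ij})-\alpha_0^TZ_{ij}$. By (C1),

$$Y^0_{ij}=\vartheta n^{-1/2}\{D_{ij}^Tv+h(U_{ij})\}+O(n^{-1})+\delta\Xi_{ij}+e_{ij},$$

where the remainder is uniform and does not involve the signs. Let $\Xi'$ be defined like $\Xi$, using fresh uniform signs independent of everything else.

Condition on $\mathbb W$ and apply (A.1) to each component. Replacing $\delta\Xi$ by $\delta\bar\Xi+\delta\Xi'$ costs at most $Cn\epsilon^2\delta^4=C\delta^2$ in squared Hellinger distance. Next use (A.8), together with the fact that a mean shift of Euclidean length $o(1)$ changes the law of the Gaussian errors by $o(1)$ in total variation. We find that $Q_\vartheta$ is within $o(1)$ in total variation of the model with the same design law and

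$$\mathbf Y_i^0=\vartheta n^{-1/2}\Gamma(\mathbf W_i)+\delta\Xi'_i+\mathbf e_i.\tag{A.9}$$

In part (iii), $n\delta^4=n^{4t'-1}\to0$. By (A.2), applied to each component, deleting $\delta\Xi'$ from (A.9) costs a further $o(1)$.

In part (ii), the conditional law of $\Xi'$ given $\mathbb W$ does not depend on $\vartheta$. The term $\delta\Xi'$ is then noise that the statistician could generate and add.

In all three parts, the right side of (A.7) is therefore at least the minimax risk over $\Theta$, among randomized estimators and up to $o(1)$, in the regression

$$\mathbf Y_i^0=\vartheta n^{-1/2}\Gamma(\mathbf W_i)+\mathbf e_i.$$

**Step IV.** In this regression $\mathbb W$ is ancillary. Given $\mathbb W$, the generalized least squares estimator is sufficient and has law $N(\vartheta,1/I_n)$, where $I_n=n^{-1}\sum_i\Gamma(\mathbf W_i)^T\Sigma^{-1}\Gamma(\mathbf W_i)$. Chebyshev's inequality given $\lambda$, together with $p_\lambda/p_0=1+O(\epsilon)$, shows that $I_n\to I_*$ in probability. Consequently, $\liminf R_n^*$ is at least the minimax risk over $\Theta$ for one observation from $N(\vartheta,1/I_*)$.

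In the latter experiment, the prior $N(0,A)$ has Bayes risk $\bar\ell\{(I_*+1/A)^{-1}\}$. The risk functions of all estimators are uniformly bounded and uniformly Lipschitz in $\vartheta$. Finitely supported priors therefore approximate this Bayes risk arbitrarily well. Taking the supremum over $\Theta$ and letting $A\to\infty$ gives $\liminf R_n^*\ge\bar\ell(1/I_*)$. □

### A.4 Proof of Theorem 2

Given the covariates, $\sqrt n\,\mathbb E_4(a^T\mathbf e)$ is centered normal, and its variance converges in probability to $E_0(a^T\Sigma a)$. Hence, uniformly over the class,

$$E\,\ell\{\sqrt n\,\mathbb E_4(a^T\mathbf e)\}\to\bar\ell\{E_0(a^T\Sigma a)\}.\tag{A.10}$$

Since $\ell$ is bounded and Lipschitz, terms of order $o_p(n^{-1/2})$ in an estimator do not affect its limiting risk. Part (iii) now follows from Lemma A.4 and $B(a_M)=0$. The other two parts take three steps.

**Step I.** We first analyze $\hat B$. Given $\tilde\theta$, the statistics in Step 3 of the algorithm are unbiased for the Fourier coefficients of $\Psi_j$ and of

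$$F_j=\chi\,E(\tilde e_j\mid X_j=\cdot)=R+\Delta_j,\qquad\sup|\Delta_j|\le C|\tilde\theta-\theta|.$$

Recall that $N=n^{1-o(1)}$. By Lemma A.4, $\sup|\Delta_j|\le n^{\iota-1/2}$ with probability tending to one.

There are $O(n^{2d})$ blocks with $K_G\le K_1$, and each has $|G|\le Cn^{2-2\eta}\le N^2$ for large $n$. Apply Lemma A.6 with $q$ large, followed by Markov's inequality and a union bound. With probability tending to one, all these blocks and all $j$ satisfy

$$|\hat B_{j,G}-\langle F_j,\Psi_j\rangle_G|\le n^\iota\{n^{-1/2}(\|F_j\|_G+\|\Psi_j\|_G)+u_G\},\tag{A.11}$$

$$\big|\langle\hat F_1^{[2]},\hat F_1^{[3]}\rangle_G-\|F_1\|_G^2\big|\le n^\iota\{2n^{-1/2}\|F_1\|_G+u_G\},\tag{A.12}$$

where $u_G=|G|^{1/2}/n$. We work on these events.

Lemma A.5(iv) gives $\|F_j\|_G+\|\Psi_j\|_G\le Cn^{-4\iota}$ for every block. If $K_G\le K_0$, Lemma A.5(i) gives $u_G\le Cn^{-1/2-\eta}$. Since $\eta\ge4\iota$, (A.11) and the bound on $\Delta_j$ yield

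$$|\hat B_{j,G}-\langle R,\Psi_j\rangle_G|\le Cn^{-1/2-3\iota}\qquad(K_G\le K_0).$$

By Lemma A.5(iii), the threshold removes every inactive block for large $n$, and these blocks contribute $O(n^{-2})$ in total to (A.3). Each of the $O(\log n)$ active blocks has error at most $Cn^{-1/2-2\iota}$ after thresholding.

For $G_0$, we have $|G_0|\le Cn^{1/4}$ and $\|F_j\|_{L^2}+\|\Psi_j\|_{L^2}\le C\rho_n$. Lemma A.4 and Lemma A.6 with $q=8$ give

$$\hat B_{j,G_0}-\langle R,\Psi_j\rangle_{G_0}=O_p(\rho_nN^{-1/2}+N^{-3/4}n^{1/8})=o_p(n^{-1/2}).$$

Parseval's identity in (A.3) now shows that

$$B(a_S)-\hat B=B^++o_p(n^{-1/2}),\qquad B^+=\sum_j\sum_{G:K_G>K_0}\langle R,\Psi_j\rangle_G.\tag{A.13}$$

By Lemma A.5(iv) and the Cauchy–Schwarz inequality, $|B^+|\le CK_0^{-(s+t)}$. Under the assumption of part (i), this is $o(n^{-1/2})$. Lemma A.4 and (A.10) prove part (i).

**Step II.** Assume the condition of part (ii). Since $u_G\ge1/n$, the right side of (A.12) is at most

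$$\tfrac12\|F_1\|_G^2+3n^{2\iota}u_G.\tag{A.14}$$

An inactive block with $K_G\le K_1$ has $\|F_1\|_G^2\le Cn^{2\iota-1}\le Cn^{2\iota}u_G$. The flagging threshold is $n^{3\iota}u_G$, so such a block is not flagged for large $n$.

Suppose that some block is flagged. Every flagged block is active, and Lemma A.5(ii) gives

$$|\check\beta-\beta|\le3n^\eta/K_0=o(n^{-1/2}).\tag{A.15}$$

Suppose instead that no block is flagged. Then (A.12), (A.14) and the bound on $\Delta_1$ imply that $\|R\|_G^2\le Cn^{3\iota}u_G$ whenever $K_0<K_G\le K_1$. For these blocks, Lemma A.5(i) and (iv) give

$$|\langle R,\Psi_j\rangle_G|\le Cn^{-1/2+3\iota/2+(d-1)\eta/4}K_G^{1/4-t}\le Cn^{-1/2+\kappa}K_0^{1/4-t}.$$

Because $(1-\kappa)(t-1/4)>\kappa$, the sum over the $O(\log n)$ active blocks is $o(n^{-1/2})$. The inactive blocks contribute $O(n^{-2})$.

The blocks with $K_G>K_1$ contribute at most $CK_1^{-t}$. This is $o(n^{-1/2})$, since $1/4+\kappa<t\le1$ implies $(2-\kappa)t>1/2$. Thus

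$$B^+=o(n^{-1/2})\quad\text{when no block is flagged}.\tag{A.16}$$

**Step III.** Let $\mathcal E$ be the event that some block is flagged. Combining Lemma A.4, the identity $B(a_\circ)=0$, (A.13), (A.15) and (A.16), we obtain

$$\hat T_{\rm II}-c^T\theta=1_{\mathcal E^c}\,\mathbb E_4(a_S^T\mathbf e)+1_{\mathcal E}\,\mathbb E_4(a_\circ^T\mathbf e)+o_p(n^{-1/2}).$$

The event $\mathcal E$ depends only on the first three subsamples, so it is independent of both averages. By (A.10), the risk is at most

$$\Pr(\mathcal E^c)\,\bar\ell(V_S+\tau)+\Pr(\mathcal E)\,\bar\ell(V_\circ+\tau)+o(1),$$

uniformly over $\mathcal P_n(s,t)$. This proves part (ii). □
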